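\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\cP}{\mathcal P}
\newcommand{\cB}{\mathcal B}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\Fl}{Fl}

\begin{document}

\title{Feedback Integrators: Sharp Invariance Bounds and Optimal Gain Scaling under Runge--Kutta Discretization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A feedback integrator keeps a numerical trajectory near an invariant set by adding a term $-\alpha\nabla V$ to the dynamics. Bae and Chang showed how to choose the gain $\alpha$ for Euler's method and left higher-order methods open. We treat every consistent Runge--Kutta method, explicit or implicit, under their assumptions on $V$, for small step sizes $h$ and bounded $h\alpha$. We determine, apart from borderline cases, which scaled gains $h\alpha$ make small sublevel sets of $V$ positively invariant. For these gains we bound $V$ for all time by a function of $h$ and $\alpha$ that is computed from the Butcher tableau. For each method we construct an analytic system that attains this bound, up to a constant, for all $\alpha\ge1$ in the range considered. This determines the worst-case optimal scaling $\alpha\asymp h^{-\gamma}$. The exponent is $1$ for Euler's method and $0$ for the classical fourth-order method, and every rational number in between occurs for some explicit method. For Euler's method, our bound doubles the exponent given by the earlier analysis. Adaptive gain selection also extends to all these methods, without the growth hypothesis previously used for periodic updates.
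\end{abstract}

\section{Introduction}

Let
\begin{equation}\label{eq:ode}
\dot x=f(x),\qquad x(0)=x_0,
\end{equation}
be a smooth system on an open set $U\subset\R^d$. Let $\Lambda\ni x_0$ be the invariant set cut out by a manifold constraint and by prescribed values of first integrals. The feedback integrator of Chang, Jim\'enez and Perlmutter~\cite{CJP} takes an analytic function $V:U\to\R_{\ge0}$ with $V^{-1}(0)=\Lambda$ and applies an unmodified numerical method to the surrogate system
\begin{equation}\label{eq:sur}
\dot x=f(x)-\alpha\nabla V(x),\qquad \alpha>0.
\end{equation}
We write $U^\varepsilon=V^{-1}([0,\varepsilon])$ and use the hypotheses of~\cite{BC} throughout.

\begin{assumption}\label{as}\leavevmode
\begin{enumerate}[label=(A\arabic*)]
\item $\langle\nabla V,f\rangle=0$ on $U$.
\item $U^\nu$ is compact for some $\nu>0$.
\item $\nabla V$ does not vanish on $U^\nu\setminus\Lambda$.
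\end{enumerate}
\end{assumption}

By the {\L}ojasiewicz inequality and compactness, there are $\mu>0$ and $\theta\in[\frac12,1)$ with
\begin{equation}\label{eq:loj}
|\nabla V|\ge\mu V^\theta\quad\text{on }U^\nu.
\end{equation}
If $V$ is a sum of squares of constraints of constant rank, then $\theta=\frac12$, and $\sqrt V$ is comparable near $\Lambda$ to the distance from $\Lambda$ \cite[Proposition~6]{BC}. With step size $h$ and scaled gain $\beta=h\alpha$, the closest earlier result is the following.

\begin{theorem}[{Bae and Chang \cite[Theorems 2 and 3]{BC}}]\label{thm:BC}
Fix $\varepsilon\in(0,\nu)$ and let $L=\sup_{U^\varepsilon}\|\nabla^2V\|$. For a one-step method and a fixed $\alpha$, the set $U^\varepsilon$ is positively invariant once $h$ is small. For Euler's method the same holds with any fixed $\beta\in(0,2/L)$, and a Taylor upper bound for the increment of $V$ is smallest at $\beta=1/L$.
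\end{theorem}

This leaves two questions. The first, posed in~\cite{BC}, is how to choose the gain for higher-order methods, whose local errors mix powers of $h$ and $\alpha$. The second is whether a proposed gain is optimal for the error itself. Answering it requires lower bounds.

Related difficulties are known for Baumgarte stabilization~\cite{Bau}. Ascher, Chin and Reich~\cite{ACR} explained why its parameter is hard to choose. They discretized the stabilizing term separately, which gives a drift $O(h^{p+1})$ for a method of order $p$ and constraints of full rank; see~\cite{GHA} for a recent scheme of this type. Such schemes change the integrator, so they do not describe a given method applied to~\eqref{eq:sur}. The loss of accuracy at high gain is an instance of the order reduction of Prothero and Robinson~\cite{PR}, which has been studied through weak stage order~\cite{BKRSS} and semilinear order conditions~\cite{RSBS}. Like~\cite{RSBS}, we use Albrecht's expansion of the local error~\cite{Alb}. Here, however, the stiff term is nonlinear, may degenerate on $\Lambda$, and has a strength that is to be optimized.

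We answer both questions for Runge--Kutta methods with bounded $\beta$. Theorem~\ref{thm:inv} identifies the admissible scaled gains and proves that $U^\varepsilon$ is positively invariant for
\[
C\rho(h,\beta)^{1/\theta}\le\varepsilon\le\varepsilon_0,
\]
where $\rho$ is computed from the tableau. Theorem~\ref{thm:low} shows that, for $\alpha\ge1$, the function $\rho$ cannot be improved for any method. Corollary~\ref{cor} then gives the optimal scaling of the gain, and Theorem~\ref{thm:ad} treats adaptive gains.

The results also sharpen the Euler case. The step restriction in the proof of \cite[Theorem~3]{BC} corresponds to $V=O(h^{1/\theta})$, whereas we obtain $O(h^{2/\theta})$. For nondegenerate $V$, Proposition~\ref{prop:lead} gives the leading term of the error. When this term is nonzero, it is not minimized at $\beta=1/L$.

\begin{remark}
The lower bounds are worst-case statements, and a particular system may do better. Except for small $\beta$, the level $\varepsilon_0$ may have to be small. This is no restriction for trajectories that start on $\Lambda$.
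\end{remark}

\section{Main Results}

Fix an $s$-stage Runge--Kutta method $(A,b)$ with $c=A\one$, of classical order exactly $p\ge1$. With $W=hf-\beta\nabla V$, one step for~\eqref{eq:sur} is
\begin{equation}\label{eq:rk}
X_i=x+\sum_ja_{ij}W(X_j),\qquad \Phi_{h,\beta}(x)=x+\sum_jb_jW(X_j).
\end{equation}
For an implicit method we take the stage values near $x$; their existence is part of Lemma~\ref{lem:step}. We write $x_{k+1}=\Phi_{h,\beta}(x_k)$ for the discrete trajectory, $H=\nabla^2V$, and $\Fl_t$ for the flow of $f$. The notation $X\lesssim Y$ means $X\le CY$ with $C$ independent of $h$, $\beta$, $x$ and $k$ in the stated ranges, and $X\asymp Y$ means $X\lesssim Y\lesssim X$.

\subsection{Preservation of First Integrals}

Two objects govern the problem: a set of gains and a finite set of exponents.

\begin{definition}[Admissible gains]
On $\mathcal D=\{z\in\R:\det(I+zA)\neq0\}$ put
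\[
\varphi(z)=b^\top(I+zA)^{-1}\one,\qquad \psi(z)=\varphi(z)-\tfrac z2\varphi(z)^2 .
\]
The stability function $R$ satisfies $R(-z)=1-z\varphi(z)$. Hence $\psi(0)=1$, and $\psi(z)=(1-R(-z)^2)/(2z)$ for $z\ne0$. Let
\[
\mathcal S=\{z\in\mathcal D:\psi(z)>0\},\qquad
\Sigma=\bigcup_{x\in\Lambda}\spec H(x),\qquad
\cB=\{\beta\ge0:\beta\Sigma\subset\mathcal S\}.
\]
Finally, let $L_0=\max\Sigma$ and $r=\sup\{z>0:[0,z)\subset\mathcal S\}$.
\end{definition}

The set $\mathcal S$ is open and $\Sigma\subset[0,L_0]$ is compact. In particular, $\beta\in\cB$ whenever $0\le\beta$ and $\beta L_0<r$. For Euler's method $r=2$.

\begin{definition}[Error exponents]
A \emph{tree} is either a leaf $\bullet_k$ with $k\ge2$, or an expression $\tau=[\tau_1,\dots,\tau_m]_\ell$ with $\ell\ge0$ and an unordered list of $m\ge1$ trees. Powers and products of vectors are taken componentwise. For a leaf put
\[
w=k,\qquad n=0,\qquad \zeta=Ac^{k-1}-\frac{c^k}{k},\qquad e=b^\top c^{k-1}-\frac1k .
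\]
For $\tau=[\tau_1,\dots,\tau_m]_\ell$ put
\begin{align*}
w(\tau)&=\ell+\sum_i w(\tau_i),& \zeta(\tau)&=A\bigl(c^\ell\zeta(\tau_1)\cdots\zeta(\tau_m)\bigr),\\
n(\tau)&=1+\sum_i n(\tau_i),& e(\tau)&=b^\top\bigl(c^\ell\zeta(\tau_1)\cdots\zeta(\tau_m)\bigr).
\end{align*}
Write $(w,n)\preceq(w',n')$ if $w\le w'$ and $w+n\le w'+n'$. Let $\cP$ be the set of minimal elements of $\{(w(\tau),n(\tau)):e(\tau)\ne0\}$, and define
\begin{equation}\label{eq:rho}
\delta(h,\beta)=\sum_{(w,n)\in\cP}h^w(h+\beta)^n,\qquad \rho(h,\beta)=\frac{\delta(h,\beta)}{\beta}.
\end{equation}
\end{definition}

The equations $e(\tau)=0$ are Albrecht's order conditions~\cite{Alb}. The quadrature rule $(b,c)$ is not exact for $\prod_i(t-c_i)^2$, so $e(\bullet_{k_*})\ne0$ for some $k_*\le2s+1$. Thus $\cP$ is nonempty, its elements satisfy $2\le w\le k_*$, and it has at most one element for each $w$. By the Cayley--Hamilton theorem, it is enough to examine trees with $w\le k_*$ and at most $s$ consecutive vertices of the form $[\tau_1]_0$. So $\cP$ is found by a finite computation. For bounded $h$ and $\beta$ we have $\delta\lesssim h^2$, and
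\begin{equation}\label{eq:dom}
h^i\beta^j\lesssim\delta\quad\text{if }(w,n)\preceq(i,j)\text{ for some }(w,n)\in\cP.
\end{equation}

We compare a step from $x$ with the solution $y(t)=\Fl_t(x)$ of the \emph{original} system, along which $V$ is constant. Put
\begin{gather*}
J(t,\xi)=W(y(t)+\xi)-W(y(t)),\\
D_i=x+h\sum_ja_{ij}\dot y(c_jh)-y(c_ih),\qquad D_0=x+h\sum_jb_j\dot y(c_jh)-y(h).
\end{gather*}
For a parameter $q=(q_1,\dots,q_s)\in(\R^d)^s$ consider
\begin{equation}\label{eq:Z}
\begin{aligned}
Z_i&=D_i+\sum_ja_{ij}\bigl(J(c_jh,Z_j)+q_j\bigr),\\
\mathcal E(q)&=D_0+\sum_jb_j\bigl(J(c_jh,Z_j)+q_j\bigr).
\end{aligned}
\end{equation}
When $q_j=-\beta\nabla V(y(c_jh))$, this is~\eqref{eq:rk} with $X_i=y(c_ih)+Z_i$ and $\Phi_{h,\beta}(x)=y(h)+\mathcal E(q)$. We first study $E=\mathcal E(0)$. For a compact set $K\subset\mathcal D$ and $\bar\beta>0$, let
\[
\mathcal K=\{(x,\beta)\in U^\nu\times[0,\bar\beta]:\spec(\beta H(x))\subset K\}.
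\]

\begin{lemma}\label{lem:E}
For $(x,\beta)\in\mathcal K$ and uniformly small $h$ and $q$, system~\eqref{eq:Z} has a unique small solution. It is smooth in $(x,h,\beta,q)$ with bounded derivatives. Moreover,
\begin{equation}\label{eq:E}
|E|+\|\partial_xE\|\lesssim\delta,\qquad E=h^2S(\beta H(x))\,f'(x)f(x)+O(h^3),
\end{equation}
where $S(z)=e(\bullet_2)-z\,b^\top(I+zA)^{-1}\zeta(\bullet_2)$.
\end{lemma}

\begin{proof}
At $h=0$ and $q=0$, the point $Z=0$ is a solution. The Jacobian there is $I+\beta A\otimes H(x)$, which is invertible because $H$ is symmetric and $K\subset\mathcal D$. The first claims follow from the implicit function theorem and the compactness of $\mathcal K$.

Taylor expansion gives
\[
D_i\sim\sum_{k\ge2}\zeta_i(\bullet_k)h^kF(\bullet_k),\qquad
D_0\sim\sum_{k\ge2}e(\bullet_k)h^kF(\bullet_k),\qquad
F(\bullet_k)=\frac{y^{(k)}(0)}{(k-1)!}.
\]
Comparing coefficients of $h^2$ in~\eqref{eq:Z} yields the second formula in~\eqref{eq:E}.

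Next, $J=hJ_1-\beta J_2$ with $J_1(t,0)=J_2(t,0)=0$. Expand $J$ at $(0,0)$ and substitute the first line of~\eqref{eq:Z}, with $q=0$, into itself repeatedly. As formal power series in $(h,\beta)$, this gives
\begin{equation}\label{eq:tree}
Z_i\sim\sum_\tau\zeta_i(\tau)h^{w(\tau)}F(\tau),\qquad E\sim\sum_\tau e(\tau)h^{w(\tau)}F(\tau),
\end{equation}
where
\[
F([\tau_1,\dots,\tau_m]_\ell)=\frac{\partial_t^\ell\partial_\xi^mJ(0,0)[F(\tau_1),\dots,F(\tau_m)]}{\ell!\,m_1!\,m_2!\cdots}
\]
and $m_1,m_2,\dots$ are the multiplicities of equal subtrees. Each $F(\tau)$ is a homogeneous polynomial of degree $n(\tau)$ in $(h,\beta)$. Hence $\tau$ contributes to $h^i\beta^j$ only if $(w(\tau),n(\tau))\preceq(i,j)$.

Now write $E=\sum_{i<k_*}h^iE_i(x,\beta)+O(h^{k_*})$, uniformly on $\mathcal K$. By~\eqref{eq:dom} the remainder is $O(\delta)$. Implicit differentiation at $h=0$ shows that $E_i$ is a polynomial in $\beta$ and in the entries of $(I+\beta A\otimes H(x))^{-1}$, with coefficients smooth in $x$. In particular, it is rational in $\beta$.

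Let $j$ be the least nonnegative integer for which $(i,j)$ lies above an element of $\cP$. If there is no such integer, the Taylor series of $E_i$ at $\beta=0$ vanishes, and so $E_i\equiv0$. Otherwise $E_i$ vanishes to order at least $j$ at $\beta=0$. Since it is also bounded on $\mathcal K$, we get $h^i|E_i|\lesssim h^i\beta^j\lesssim\delta$. The Taylor coefficients in question vanish identically in $x$, so the same argument applies to $\partial_xE$.
\end{proof}

The next lemma takes the place of the Euler estimate in~\cite{BC}.

\begin{lemma}\label{lem:step}
Let $(x,\beta)\in\mathcal K$, $g=\nabla V(x)$ and $\omega=h+\beta|g|$. There are $\omega_0,C>0$, independent of $x$, $h$ and $\beta$, such that the following hold when $\omega\le\omega_0$.
\begin{enumerate}[label=(\roman*)]
\item The step~\eqref{eq:rk} is defined, ends in $U$, and satisfies
\begin{align}
\Phi_{h,\beta}(x)&=\Fl_h(x)+E-\beta\varphi(\beta H(x))g+O(\omega\beta|g|),\label{eq:step}\\
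V(\Phi_{h,\beta}(x))&=V(x)-\beta\langle g,\psi(\beta H(x))g\rangle+O(\omega\beta|g|^2+\delta|g|+\delta^2).\label{eq:energy}
\end{align}
\item If $K\subset\mathcal S$, $\beta>0$ and $C\rho^{1/\theta}\le\varepsilon\le\nu$, then $V(x)\le\varepsilon$ implies $V(\Phi_{h,\beta}(x))\le\varepsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By (A1) we have $V\circ\Fl_t=V$. Differentiating in $x$ gives
\[
\nabla V(y(t))=\Fl_t'(x)^{-\top}g=g+O(|t||g|).
\]
The relevant parameter is therefore $q_j=-\beta g+O(h\beta|g|)$, and Lemma~\ref{lem:E} applies. At $h=0$ and $q=0$ we have $\partial_q\mathcal E=(b^\top\otimes I)(I+\beta A\otimes H)^{-1}$. Thus
\[
\mathcal E(q)=E+(b^\top\otimes I)(I+\beta A\otimes H)^{-1}q+O\bigl((h+|q|)|q|\bigr),
\]
which is~\eqref{eq:step}.

Put $\Delta=\Phi_{h,\beta}(x)-y(h)$, so that $|\Delta|\lesssim\delta+\beta|g|\lesssim\omega$. For small $\omega_0$, the segment from $y(h)$ to $\Phi_{h,\beta}(x)$ lies in a fixed compact subset of $U$. Since $V(y(h))=V(x)$, Taylor's theorem gives
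\[
V(\Phi_{h,\beta}(x))-V(x)=\langle g+O(h|g|),\Delta\rangle+\tfrac12\langle\Delta,(H(x)+O(\omega))\Delta\rangle .
\]
Inserting~\eqref{eq:step} and using the definition of $\psi$ proves~\eqref{eq:energy}.

(ii) The function $\psi$ has a positive minimum on $K$. In~\eqref{eq:energy}, absorb $\omega\beta|g|^2$ by decreasing $\omega_0$. Then apply Young's inequality to $\delta|g|=\beta\rho|g|$, and use $\delta^2\le\bar\beta\beta\rho^2$. Together with~\eqref{eq:loj}, this gives constants $\kappa,C_1>0$ such that
\[
V(\Phi_{h,\beta}(x))\le V(x)-\kappa\beta V(x)^{2\theta}+C_1\beta\rho^2 .
\]
Because $2\theta\ge1$, we may decrease $\kappa$ so that $v\mapsto v-\kappa\beta v^{2\theta}$ is nondecreasing on $[0,\nu]$ for all $\beta\le\bar\beta$. For $V(x)\le\varepsilon$, the right side is then at most $\varepsilon-\beta(\kappa\varepsilon^{2\theta}-C_1\rho^2)$. Take $C=(C_1/\kappa)^{1/(2\theta)}$.
\end{proof}

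\begin{theorem}\label{thm:inv}
Suppose that Assumption~\ref{as} holds.
\begin{enumerate}[label=(\roman*)]
\item For each compact $B\subset\cB$ there are $h_0,\varepsilon_0,C>0$ such that $U^\varepsilon$ is positively invariant under $\Phi_{h,\beta}$ whenever
\[
0<h<h_0,\qquad \beta\in B\setminus\{0\},\qquad C\rho(h,\beta)^{1/\theta}\le\varepsilon\le\varepsilon_0 .
\]
In particular, if $C\rho^{1/\theta}\le\varepsilon_0$ and $x_0\in\Lambda$, then $V(x_k)\le C\rho^{1/\theta}$ for all $k\ge0$. If $\max B$ is small enough, one can take $\varepsilon_0=\nu$.
\item Conversely, let $\beta>0$ satisfy $\beta\Sigma\subset\mathcal D$ and $|R(-\beta\lambda)|>1$ for some $\lambda\in\Sigma$. Then, for each sufficiently small $\varepsilon>0$, the set $U^\varepsilon$ fails to be positively invariant for all sufficiently small $h$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Choose a compact neighborhood $K\subset\mathcal S$ of $\{\beta\lambda:\beta\in B,\ \lambda\in\Sigma\}$. The compact sets $U^\varepsilon$ decrease to $\Lambda$ as $\varepsilon\to0$, and $\nabla V=0$ on $\Lambda$. For small $\varepsilon_0$ and $h_0$ we therefore have $\spec(\beta H(x))\subset K$ and $\omega\le\omega_0$ for all $x\in U^{\varepsilon_0}$ and $\beta\in B$. Lemma~\ref{lem:step}(ii) gives the claim. If instead $K$ is a fixed compact neighborhood of $0$ in $\mathcal S$, both conditions hold on all of $U^\nu$ once $\max B$ and $h_0$ are small.

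(ii) We have $\lambda>0$ and $\psi(\beta\lambda)<0$. Choose $x_*\in\Lambda$ and a unit vector $\xi$ with $H(x_*)\xi=\lambda\xi$, and let $x=x_*+t\xi$. Then $g=t\lambda\xi+O(t^2)$ and $V(x)=\frac12\lambda t^2+O(t^3)$. By~\eqref{eq:energy},
\[
V(\Phi_{h,\beta}(x))-V(x)=\beta\lambda^2|\psi(\beta\lambda)|\,t^2+O(t^3+h).
\]
For each small $t>0$ this is positive once $h$ is small. Every small $\varepsilon>0$ equals $V(x)$ for some such $t$.
\end{proof}

\subsection{Fixed Gain Selection under Runge--Kutta Discretization}

To compare gains, we need to know that every term of $\delta$ really occurs. The usual independence of elementary differentials is not enough. The feedback must be the gradient of a nonnegative first integral, and the error must be transverse to $\Lambda$.

Let $\Theta:S^1\times\mathbb D\to\R^{m+1}$ be an analytic embedding, where $\mathbb D\subset\R^m$ is the open unit ball. Write $\Theta^{-1}=(t,u)$. The associated \emph{test system} is
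\[
U=\Theta(S^1\times\mathbb D),\qquad f=\Theta_*\partial_t,\qquad V=\tfrac12|u|^2,\qquad x_0=\Theta(0,0).
\]
It satisfies Assumption~\ref{as}, and $u$ is a first integral. Put $N(h,\beta)=u(\Phi_{h,\beta}(x_0))$.

\begin{lemma}\label{lem:test}
For each $(w,n)\in\cP\cup\{(p+1,0)\}$ there is a test system for which the Taylor coefficient of $h^w\beta^n$ in $N$ is nonzero. Moreover, $\min_{\cP}(w+n)=p+1$.
\end{lemma}

\begin{proof}
It suffices to find smooth local coordinates $(t,u)$ with the required property. Indeed, a germ of a diffeomorphism of $\R^{m+1}$ extends to a global one: cut off its nonlinear part in a sufficiently small ball. Composing with a standard analytic solid torus realizes any germ of $\Theta$. Now approximate the global diffeomorphism by a polynomial map, in $C^k$ on a large ball. A close approximation still gives an embedding. It also keeps the coefficient nonzero, since that coefficient depends continuously on a finite jet of $\Theta$.

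For $(p+1,0)$, take a vector field on $\R^m$ whose local error at the origin is $ah^{p+1}+O(h^{p+2})$ with $a\neq0$. Let $\Fl^0_t$ be its flow and put $\Theta(t,u)=(t,\Fl^0_t(u))$. Then $N(h,0)=ah^{p+1}+O(h^{p+2})$.

Now let $(w,n)\in\cP$. Take a polynomial curve $y(t)$ in $\R^m$ and a polynomial $Q(t,\xi)$ such that
\begin{equation}\label{eq:Q}
Q(t,0)=0,\qquad\partial_\xi Q(t,0)=0,\qquad\partial_\xi^2Q(0,0)\text{ is positive definite}.
\end{equation}
Near the origin $Q=\frac12\xi^\top M(t,\xi)\xi$ with $M$ smooth, symmetric and positive definite. Hence $Q=\frac12|\chi|^2$ with $\chi=M^{1/2}\xi$. For $\eta>0$, regard $(t/\eta,\xi)$ as Euclidean coordinates on $\R^{m+1}$, and set $u=\chi(t,\xi-y(t))$. In the linear coordinates $(t,\xi)$, system~\eqref{eq:sur} reads
\[
\dot t=1-\alpha\eta^2\,\partial_t\bigl[Q(t,\xi-y(t))\bigr],\qquad
\dot\xi=f_1(t,\xi)-\alpha(\partial_\xi Q)(t,\xi-y(t)).
\]
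Here $f_1$ is independent of $\eta$, and $f_1(t,y(t))=\dot y(t)$. Runge--Kutta methods commute with linear changes of variables, so the Taylor coefficients of $N$ are polynomials in $\eta$. It is enough to make the required one nonzero at $\eta=0$.

At $\eta=0$ the variable $t$ is integrated exactly. Thus $N=\chi(h,E)$, where $E$ has the expansion~\eqref{eq:tree} with $J_2=\partial_\xi Q$. Since $(w,n)$ is minimal, no proper divisor of $h^w\beta^n$ occurs in $E$. For the same reason, only trees with $(w(\tau),n(\tau))=(w,n)$ contribute to $h^w\beta^n$ itself. As $\chi(t,0)=0$, the coefficient of this monomial in $N$ is
\begin{equation}\label{eq:coef}
(-1)^nM(0,0)^{1/2}\sum_{w(\tau)=w,\ n(\tau)=n}e(\tau)F_Q(\tau),
\end{equation}
where $F_Q$ is $F$ with $J$ replaced by $\partial_\xi Q$. The sum is a polynomial in the coefficients of $y$ and $Q$. Positive definiteness is a nonempty open condition, so it suffices to make the sum nonzero without the last requirement in~\eqref{eq:Q}.

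We adapt the classical device of one coordinate per vertex \cite[Section~II.2]{HNW} to gradients. Fix a tree $\tau_0$ in the sum with $e(\tau_0)\ne0$. To each vertex $v$ of $\tau_0$ attach a coordinate $\xi_v$ and a parameter $\lambda_v$. Put $y_v=\lambda_vt^{k_v}$ if $v$ is a leaf with label $k_v$, and $y_v=0$ otherwise. With $\ell_v$ the label of an internal vertex $v$, put
\[
Q=\sum_{v\text{ internal}}\lambda_v\,t^{\ell_v}\,\xi_v\prod_{v'\text{ child of }v}\xi_{v'} .
\]
Consider the coefficient of $\prod_v\lambda_v$ in the component of $F_Q(\tau)$ indexed by the root of $\tau_0$. In coordinates, each edge of $\tau$ carries an index, and each vertex of $\tau$ differentiates one monomial of $Q$ or $y$. To contribute to this coefficient, every monomial must be used exactly once.

The root index occurs only in the root monomial. So the root of $\tau$ uses that monomial and has the same label as the root of $\tau_0$, and the edges to its children carry the indices of the children in $\tau_0$. Any other index $v'$ occurs only in the monomials of $v'$ and of its parent. The latter has already been used, so the child reached along this edge uses the monomial of $v'$. By induction $\tau=\tau_0$. For $\tau=\tau_0$ the coefficient is positive. Hence~\eqref{eq:coef} does not vanish identically.

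Finally, \eqref{eq:tree} with $\beta=0$ gives $p+1\ge\min_{\cP}(w+n)$. On the other hand, $N(h,\alpha h)=O(h^{p+1})$ for every fixed $\alpha$. So $N$ has no monomial of total degree below $p+1$, and the first claim gives the reverse inequality.
\end{proof}

\begin{theorem}\label{thm:low}
For every $\bar\beta>0$ there are an analytic system satisfying Assumption~\ref{as}, a point $x_0\in\Lambda$ and $h_0>0$ with the following properties. The Lyapunov function is $V=\frac12|u|^2$ for a submersion $u$, so that $\theta=\frac12$, and $[0,\bar\beta]\subset\cB$. For all $0<h<h_0$ and $0<\beta\le\bar\beta$ there is an index $k\le1/h$ with
\begin{equation}\label{eq:low}
\sqrt{V(x_k)}\gtrsim\frac{\delta(h,\beta)}{h+\beta}.
\end{equation}
Consequently, uniformly for $1\le\alpha\le\bar\beta/h$,
\begin{equation}\label{eq:two}
\sup_{k\ge0}\sqrt{V(x_k)}\asymp\rho(h,h\alpha).
\end{equation}
\end{theorem}

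\begin{proof}
We first arrange that $|u(x_1)|\gtrsim\delta$. Let $m=1+\max_{\cP}(w+n)\ge p+2$. For each pair $(w,n)$ in Lemma~\ref{lem:test}, take its test system and write
\[
N(h,\beta)=\sum_{i<m}h^iN_i(\beta)+O(h^m)
\]
for small $\beta$. The function $N_w$ vanishes to order at most $n$ at $0$, so $|N_w(\beta)|\gtrsim\beta^n$ near $0$. Choose $a>0$ so small that these statements hold on $[0,a\bar\beta]$, and $a\bar\beta L_0<r$, for each of the finitely many test systems.

Form the direct product of the systems $(lf,aV)$, over all these test systems and all $l=1,\dots,m$, and add their Lyapunov functions. The product has the stated structural properties, and the method acts on each factor separately. The first step in the factor $(lf,aV)$ produces the residual $\sqrt a\,N(lh,a\beta)$. By Vandermonde interpolation, $h^wN_w(a\beta)$ is a fixed linear combination of these $m$ residuals, up to $O(h^m)$. Hence, on the product,
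\[
|u(x_1)|\ge C^{-1}\Bigl(h^{p+1}+\sum_{(w,n)\in\cP}h^w\beta^n\Bigr)-Ch^m .
\]
For $(w,n)\in\cP$ we have $h^w(h+\beta)^n\lesssim h^w\beta^n+h^{p+1}$. So $|u(x_1)|\gtrsim\delta$ for small $h$.

We next show that these residuals accumulate. Near $x_0$ we have $|\nabla V|\lesssim|u|$ and $u\circ\Fl_h=u$. Equations~\eqref{eq:step} and~\eqref{eq:E} give $|\Phi_{h,\beta}(x)-x|\lesssim h+\beta$ and
\begin{align*}
u(\Phi_{h,\beta}(x))-u(x)&=u'(x)E(x)+O(h\delta+\beta|u(x)|)\\
&=u(x_1)+O\bigl((h+|x-x_0|)\delta+\beta|u(x)|\bigr).
\end{align*}
Let $\kappa\in(0,1)$ be small and put $k_1=\lfloor\kappa/(h+\beta)\rfloor$. Suppose that $k_1\ge1$. For $k\le k_1$ we have $|x_k-x_0|\lesssim\kappa$, and the first line above gives $|u(x_k)|\lesssim k\delta$ by the discrete Gronwall inequality. Summing the second line yields
\[
|u(x_{k_1})-k_1u(x_1)|\le C\kappa k_1\delta,
\]
with $C$ independent of $\kappa$. Fixing $\kappa$ small enough, we obtain $|u(x_{k_1})|\gtrsim k_1\delta\gtrsim\delta/(h+\beta)$. If $k_1=0$, then $h+\beta>\kappa$ and~\eqref{eq:low} holds with $k=1$.

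For $\alpha\ge1$ we have $\delta/(h+\beta)\ge\rho/2$ and $\rho\lesssim h$. So Theorem~\ref{thm:inv}(i) applies for small $h$, and~\eqref{eq:two} follows.
\end{proof}

\begin{remark}
The exponent $1/\theta$ in the invariance threshold is also sharp for $\theta=1-\frac1{2j}$, $j=2,3,\dots$. Append to the system above a scalar variable $v$ with $\dot v=0$, and add $v^{2j}$ to $V$. For $\alpha\ge1$, the proof shows that the original part of $V$ grows by $\gtrsim\rho^2$ in $O(1/\beta)$ steps. So some step, starting where this part is $O(\rho^2)$, increases it by $\gtrsim\beta\rho^2$. At that point choose $v$ so that the total value is $\varepsilon$. By~\eqref{eq:step}, the step changes $v^{2j}$ by only $O(\beta\varepsilon^{2\theta})$. Hence, for a large constant $C$, the set $U^\varepsilon$ is not invariant when $C\rho^2\le\varepsilon\le C^{-1}\rho^{1/\theta}$.
\end{remark}

Gain selection now reduces to maximizing a concave piecewise linear function. For $\gamma\in[0,1]$ define
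\begin{equation}\label{eq:sigma}
\sigma(\gamma)=\min_{(w,n)\in\cP}\bigl(w+(n-1)(1-\gamma)\bigr),\qquad\sigma_*=\max_{[0,1]}\sigma .
\end{equation}
Pairs with the same sum are comparable, so by Lemma~\ref{lem:test} exactly one element of $\cP$ has $w+n=p+1$. Denote its second entry by $n_0$.

\begin{corollary}\label{cor}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Let $\alpha=ah^{-\gamma}$ with $a>0$ and $\gamma\in[0,1]$, where $a\in\cB$ if $\gamma=1$. Trajectories from $\Lambda$ satisfy $\sup_kV(x_k)=O(h^{\sigma(\gamma)/\theta})$ as $h\to0$. On the system of Theorem~\ref{thm:low} with $\bar\beta\ge a$, one has $\sup_k\sqrt{V(x_k)}\asymp h^{\sigma(\gamma)}$.
\item On that system, every gain with $0<h\alpha\le\bar\beta$ gives $\sup_k\sqrt{V(x_k)}\gtrsim h^{\sigma_*}$. Thus the worst-case optimal exponents $\gamma$ are the maximizers of $\sigma$.
\item If $n_0\ge2$, then $\sigma_*=p$, attained only at $\gamma=0$. If $n_0=1$, then $\sigma_*=p$, attained on an interval $[0,\gamma_1]$ with $\gamma_1>0$. If $n_0=0$, then $p<\sigma_*\le p+1$.
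\end{enumerate}
\end{corollary}

\begin{proof}
In (i) we have $\rho\asymp\delta/(h+\beta)\asymp h^{\sigma(\gamma)}$, and Theorems~\ref{thm:inv} and~\ref{thm:low} apply.

For (ii), use~\eqref{eq:low}. If $\alpha\le1$, its right side is at least $h^p/2=h^{\sigma(0)}/2$. If $1\le\alpha\le1/h$, write $\alpha=h^{-\gamma}$; the right side is then at least $h^{\sigma(\gamma)}/2$. If $1\le\beta\le\bar\beta$, it is $\asymp h^{\sigma(1)}$.

For (iii), observe that $\sigma(\gamma)\le p+(1-n_0)\gamma$ on $[0,1]$. Equality holds near $0$, because all other terms in~\eqref{eq:sigma} are at least $p+1$ at $\gamma=0$.
\end{proof}

So a growing gain raises the worst-case order exactly when the quadrature condition $e(\bullet_{p+1})=0$ is the only condition of order $p+1$ that the method violates.

For fixed $\beta$ and nondegenerate $V$, we can also identify the leading constant. Suppose that $\Lambda$ is a submanifold with $\ker H(x)=T_x\Lambda$ for $x\in\Lambda$. This Morse--Bott condition holds for sums of squares of constant rank \cite[Proposition~6]{BC}. It implies that $\sqrt V$ and $|\nabla V|$ are comparable near $\Lambda$ to the distance from $\Lambda$. Let $\pi$ be the nearest-point projection onto $\Lambda$, and let $P(x)$ be the orthogonal projector onto the normal space at $x\in\Lambda$.

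\begin{proposition}\label{prop:lead}
Assume the Morse--Bott condition, fix $\beta\in\cB\setminus\{0\}$, and let $x_0\in\Lambda$. With $H(x)$ restricted to the normal space, put
\[
\Omega(x)=G(\beta H(x))P(x)f'(x)f(x),\qquad G(z)=\frac{S(z)}{1-R(-z)}.
\]
There is $\vartheta\in(0,1)$ such that, for small $h$ and all $k\ge0$,
\[
x_k-\pi(x_k)=h^2\Omega(\pi(x_k))+O(h^3+h^2\vartheta^k).
\]
On bounded time intervals, $x_k=\Fl_{kh}(x_0)+O(h^{\min\{p,2\}})$.
\end{proposition}

\begin{proof}
Put $\pi_k=\pi(x_k)$ and $\xi_k=x_k-\pi_k$. Let $H_k$, $P_k$ and $a_k$ be the values of $H$, $P$ and $f'f$ at $\pi_k$. Theorem~\ref{thm:inv} gives $\xi_k=O(h^2)$. Hence $\nabla V(x_k)=H_k\xi_k+O(h^4)$ and $\Fl_h(x_k)=\Fl_h(\pi_k)+\xi_k+O(h^3)$. By~\eqref{eq:step} and~\eqref{eq:E},
\[
x_{k+1}=\Fl_h(\pi_k)+R(-\beta H_k)\xi_k+h^2S(\beta H_k)a_k+O(h^3).
\]
The point $\Fl_h(\pi_k)$ lies on $\Lambda$, and the derivative of $\pi$ there is $I-P_k+O(h)$. Therefore
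\begin{align*}
\xi_{k+1}&=R(-\beta H_k)\xi_k+h^2S(\beta H_k)P_ka_k+O(h^3),\\
\pi_{k+1}&=\Fl_h(\pi_k)+h^2e(\bullet_2)(I-P_k)a_k+O(h^3).
\end{align*}
The normal eigenvalues form a compact subset of $(0,\infty)$. So $R(-\beta H_k)$ has norm at most some $\vartheta<1$ on the normal space. Since $\Omega$ is Lipschitz and $\pi_{k+1}-\pi_k=O(h)$, the first relation gives
\[
|\xi_{k+1}-h^2\Omega(\pi_{k+1})|\le\vartheta|\xi_k-h^2\Omega(\pi_k)|+Ch^3 .
\]
Iteration proves the first claim. The second follows from the relation for $\pi_{k+1}$ and Gronwall's inequality, because $e(\bullet_2)=0$ when $p\ge2$.
\end{proof}

\begin{remark}
For Euler's method $G(z)=-1/(2z)$. With $H^+$ the pseudoinverse, Proposition~\ref{prop:lead} gives
\[
V(x_k)=\frac{h^4}{8\beta^2}\,\langle f'f,H^+f'f\rangle(\pi_k)+O(h^5+h^4\vartheta^k).
\]
When the leading term is nonzero, it decreases strictly on the whole range $0<\beta<2/L_0$. Since $L\ge L_0$, a fixed $\beta$ close to $2/L_0$ improves on $\beta=1/L$ in this term by any prescribed factor below $4$. The price is a longer transient.
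\end{remark}

\subsection{Adaptive Gain Selection under Runge--Kutta Discretization}

Bae and Chang avoid estimating $L$ by computing the gain from the Hessian at a current or recent iterate. We use their rule, with $0<z_0<r$ and $H_{\min}>0$:
\begin{equation}\label{eq:ad}
x_{k+1}=\Phi_{h,\beta_k}(x_k),\qquad \beta_k=\frac{z_0}{\max\{\|H(x_{j_k})\|,H_{\min}\}} .
\end{equation}
The indices $j_k\in\{0,\dots,k\}$ are arbitrary subject to $(k-j_k)h\le T$. This covers stepwise updates and updates with period $T$. The guarantees in \cite[Theorems~4 and~5]{BC} concern Euler's method with $z_0<1$. The periodic one also assumes $|\nabla V|\lesssim V^\theta$ with the exponent in~\eqref{eq:loj}. None of these restrictions is needed.

\begin{theorem}\label{thm:ad}
Under Assumption~\ref{as}, for each $z_0\in(0,r)$ and $H_{\min}>0$ there are $T,h_0,C>0$ such that every trajectory of~\eqref{eq:ad} with $x_0\in\Lambda$ and $0<h<h_0$ satisfies
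\[
V(x_k)\le Ch^{\sigma(1)/\theta}\qquad\text{for all }k\ge0 .
\]
Here $\sigma(1)=\min_{\cP}w\ge2$.
\end{theorem}

\begin{proof}
Choose $z_1\in(z_0,r)$ and $z_2>0$ so that $K=[-z_2,z_1]\subset\mathcal S$, and let $\bar\beta=z_0/H_{\min}$. While the iterates lie in $U^\nu$, the gains lie in a fixed compact subinterval of $(0,\bar\beta]$. On that interval $\rho\lesssim h^{\sigma(1)}$. Take $\varepsilon=Ch^{\sigma(1)/\theta}$, with $C$ so large that the lower bound on $\varepsilon$ in Lemma~\ref{lem:step}(ii) holds for all these gains.

We have $|\nabla V|^2\lesssim V$ on $U^\nu$. Indeed, for a small fixed $t>0$, Taylor's theorem gives
\[
0\le V(x-t\nabla V(x))\le V(x)-\tfrac t2|\nabla V(x)|^2 .
\]
Since $\varepsilon\lesssim h^2$, it follows that $|\nabla V|\lesssim h$ on $U^\varepsilon$. In particular, $\omega\le\omega_0$ there for small $h$.

Suppose inductively that $x_0,\dots,x_k\in U^\varepsilon$ and that $(x_i,\beta_i)\in\mathcal K$ for $i<k$. By~\eqref{eq:step}, each earlier step has length at most $C_1h$, with $C_1$ independent of $T$. If $\Gamma$ is a Lipschitz constant of $H$ on $U^\nu$, then
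\[
\beta_k\|H(x_k)\|\le z_0+\bar\beta\,\Gamma C_1T\le z_1,
\]
provided $T$ is fixed small enough. Since $H$ is positive semidefinite on $\Lambda$, the eigenvalues of $\beta_kH(x_k)$ are at least $-z_2$ for small $h$. Thus $(x_k,\beta_k)\in\mathcal K$, and Lemma~\ref{lem:step}(ii) gives $x_{k+1}\in U^\varepsilon$.
\end{proof}

\section{Demonstration}

We evaluate the theory on specific methods by exact calculation. Let $\tau^{(0)}=\bullet_2$ and $\tau^{(j)}=[\tau^{(j-1)}]_0$. These are the only trees with $w=2$, and $e(\tau^{(j)})=b^\top A^{j-1}\zeta(\bullet_2)$ for $j\ge1$. The results are collected below.

\begin{center}
\begin{tabular}{lccccc}
\toprule
Method & $r$ & $\cP$ & $\sigma(\gamma)$ & optimal $\gamma$ & $\sigma_*$\\
\midrule
Euler & $2$ & $(2,0)$ & $1+\gamma$ & $1$ & $2$\\
Heun, explicit midpoint & $2$ & $(2,1)$ & $2$ & all & $2$\\
Kutta, order three & $2.51\ldots$ & $(2,2)$ & $3-\gamma$ & $0$ & $3$\\
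Classical, order four & $2.78\ldots$ & $(2,3)$ & $4-2\gamma$ & $0$ & $4$\\
Implicit trapezoidal & $\infty$ & $(3,0)$ & $2+\gamma$ & $1$ & $3$\\
Method~\eqref{eq:half} & $2$ & $(3,0),(2,2)$ & $\min\{2+\gamma,3-\gamma\}$ & $1/2$ & $5/2$\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Classical Methods}

For Euler's method, $e(\bullet_2)=-\frac12$. For the trapezoidal rule, $\zeta(\bullet_2)=0$, $e(\bullet_2)=0$ and $e(\bullet_3)=\frac16$.

Consider an explicit method with $s=p\in\{2,3,4\}$. Then $A^{p-1}c=0$ and $c_1=0$. Only the first two entries of $b^\top A^{p-2}$ can be nonzero, and $b^\top A^{p-2}c=1/p!$. Hence $c_2\neq0$ and
\[
e(\tau^{(p-1)})=-\tfrac12b^\top A^{p-2}c^2=-\frac{c_2}{2\,p!}\ne0 .
\]
So $\cP=\{(2,p-1)\}$ and $\rho=h^p(1+\alpha)^{p-1}/\alpha$. In particular, carrying the Euler rule $\alpha=1/(hL)$ over to the classical fourth-order method lowers the worst-case order of the constraint error from four to two.

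\subsection{Methods with Fractional Optimal Scaling}

Consider the second-order method
\begin{equation}\label{eq:half}
A=\begin{pmatrix}0&0&0\\1&0&0\\0&1&0\end{pmatrix},\qquad b^\top=\bigl(\tfrac12,\tfrac14,\tfrac14\bigr).
\end{equation}
Here $\zeta(\bullet_2)=(0,-\frac12,\frac12)^\top$. We find $e(\bullet_2)=e(\tau^{(1)})=0$, $e(\tau^{(2)})=-\frac18$ and $e(\bullet_3)=\frac16$. Both $\alpha\asymp1$ and $\alpha\asymp1/h$ therefore give a worst-case constraint error of order two, while $\alpha\asymp h^{-1/2}$ gives order $5/2$. The same effect occurs at every rational exponent.

\begin{proposition}
Every rational $\gamma_*\in(0,1)$ is the unique maximizer of $\sigma$ for some explicit Runge--Kutta method.
\end{proposition}

\begin{proof}
Write $\gamma_*=j/m$ with $1\le j<m$, and put $p=m+1-j$. Let $\Psi_h$ be the Richardson extrapolation of Euler's method with $1,2,\dots,m+1$ substeps. This is an explicit Runge--Kutta method of order $m+1$, with one diagonal block for each number of substeps and with nonzero extrapolation weights \cite[Section~II.9]{HNW}. By Lemma~\ref{lem:test}, its coefficients $e_0(\tau)$ vanish for $w(\tau)+n(\tau)\le m+1$.

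In each block the first entry of $\zeta(\bullet_2)$ is zero. In blocks of size at most $m$, only the first entry of $b^\top A^{m-1}$ can be nonzero. In the block of size $m+1$ only the first two can be nonzero, and the second entries of both vectors are nonzero. Hence $e_0(\tau^{(m)})\ne0$.

Choose $\lambda_1,\dots,\lambda_{m+2}$ whose moments $M_k=\sum_l\lambda_ll^k$ equal $1$ for $1\le k\le p$ and equal $2$ for $p<k\le m+2$. The map
\[
x\mapsto x+\sum_l\lambda_l\bigl(\Psi_{lh}(x)-x\bigr)
\]
is a consistent explicit Runge--Kutta method. It has $e(\bullet_k)=(M_k-1)/k$ for $k\le m+1$, and $e(\tau)=M_{w(\tau)+n(\tau)}e_0(\tau)$ for every tree that is not a leaf. Therefore $\cP=\{(p+1,0),(2,m)\}$ and
\[
\sigma(\gamma)=\min\{p+\gamma,\ m+1-(m-1)\gamma\}.
\]
The first function increases, the second decreases, and they meet at $\gamma=j/m$.
\end{proof}

\section{Conclusion}

For Runge--Kutta feedback integrators with small $h$ and bounded $h\alpha$, gain selection separates into two computations. The stability function and the spectrum of $\nabla^2V$ on $\Lambda$ decide which gains are admissible. The finite set $\cP$ decides the size of the constraint error, through a bound that holds for all time and is attained for $\alpha\ge1$. The scaling $\alpha\asymp1/h$ of Bae and Chang is optimal in order for Euler's method. For other methods the optimal gain can be bounded or can grow like a fractional power of $1/h$.

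We have not decided the borderline gains, for which $I+\beta\lambda A$ is singular or $|R(-\beta\lambda)|=1$ at some positive $\lambda\in\Sigma$. Unbounded $h\alpha$ for implicit methods, and one-step methods outside the Runge--Kutta class, are also not covered.

\begin{thebibliography}{99}
\bibitem{Alb} P.~Albrecht, The Runge--Kutta theory in a nutshell, \emph{SIAM J. Numer. Anal.} 33 (1996), 1712--1735.
\bibitem{ACR} U.~M. Ascher, H.~Chin and S.~Reich, Stabilization of DAEs and invariant manifolds, \emph{Numer. Math.} 67 (1994), 131--149.
\bibitem{BC} J.~Bae and D.~E. Chang, Feedback integrators: non-asymptotic invariance for one-step methods and gain selection under Euler discretization, arXiv:2512.01528.
\bibitem{Bau} J.~Baumgarte, Stabilization of constraints and integrals of motion in dynamical systems, \emph{Comput. Methods Appl. Mech. Engrg.} 1 (1972), 1--16.
\bibitem{BKRSS} A.~Biswas, D.~I. Ketcheson, S.~Roberts, B.~Seibold and D.~Shirokoff, Explicit Runge Kutta methods that alleviate order reduction, arXiv:2310.02817.
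\bibitem{CJP} D.~E. Chang, F.~Jim\'enez and M.~Perlmutter, Feedback integrators, \emph{J. Nonlinear Sci.} 26 (2016), 1693--1721; arXiv:1606.05005.
\bibitem{GHA} E.~Gal, E.~Haber and U.~Ascher, Score-based stabilization for time-dependent problems, arXiv:2607.25119.
\bibitem{HNW} E.~Hairer, S.~P. N{\o}rsett and G.~Wanner, \emph{Solving Ordinary Differential Equations I: Nonstiff Problems}, 2nd ed., Springer, 1993.
\bibitem{PR} A.~Prothero and A.~Robinson, On the stability and accuracy of one-step methods for solving stiff systems of ordinary differential equations, \emph{Math. Comp.} 28 (1974), 145--162.
\bibitem{RSBS} S.~B. Roberts, D.~Shirokoff, A.~Biswas and B.~Seibold, A stiff order condition theory for Runge--Kutta methods applied to semilinear ODEs, arXiv:2505.15099.
\end{thebibliography}

\end{document}
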